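\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Proj}{\mathbb{P}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}

\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Problem}{Problem}
\newtheorem{Definition}{Definition}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}

\begin{document}

\title{Peak Errors of Bearing-based Formation\\ under Large Sinusoidal Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how far a large disturbance displaces a leader-follower bearing-based formation of double integrators before an internal model, initially at rest, rejects it. The disturbance is a fixed trigonometric polynomial multiplied by an amplitude $A$, and the inputs are unconstrained. The linear law for known frequencies has a peak position error of order $A$. The gradient adaptive law for unknown frequencies can do better. Suppose that each follower is disturbed in all $d$ directions with at least $d$ frequencies. For almost all frequencies, relative amplitudes and phases, the peak position error is exactly of order $A^{(2d-1)/(3d)}$ if only the unknown coefficients of the disturbance model are estimated. It is exactly of order $A^{(d-1)/(2d)}$ if the coefficients known to be zero are estimated as well. It is bounded in $A$ if, in addition, each coordinate has its own estimate. In the last case, if the formation starts near its target, a single adaptation gain, which depends on the waveform, prevents collisions at every amplitude.
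\end{abstract}

\section{Introduction}

A bearing-based formation is specified by the directions between neighboring agents, so that a few leaders can fix its location and size. The condition under which the bearings and the leaders determine the formation was given in \cite{ZZ16}, and control laws for double integrators were designed in \cite{ZZ17}.

The agents are usually exposed to disturbances. Constant disturbances were treated in \cite{ZZ17} by integral action, and disturbances with a known bound in \cite{Trinh21} by discontinuous control. Cheng and Huang \cite{CH} rejected trigonometric polynomial disturbances of arbitrary amplitude by two smooth laws built on the canonical internal model: a linear law for known frequencies and an adaptive law for unknown frequencies. The approach has since been developed for a class of nonlinear systems \cite{HH}.

Convergence does not tell how far the agents stray on the way, and \cite{CH} assumes that they do not collide. Recent conditions for collision avoidance restrict the initial state through a Lyapunov estimate \cite{CGWC,Trinh26}. When disturbances are present, as in \cite{Trinh26}, the estimate involves their bound. The Lyapunov function of \cite{CH} contains the initial mismatch between the internal model and the disturbance. It therefore gives a bound that is linear in the amplitude and does not tend to zero as the adaptation gain $\gamma$ grows. The familiar transient bound $O(\gamma^{-1/2})$ of adaptive control \cite{KKK,Cao} is derived without such a mismatch, which an agent cannot arrange when the disturbance is unknown.

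In this paper, we ask how the peak error actually grows with the amplitude $A$. Let the internal models start from rest. Let the disturbance of follower $i$ have $r_i$ positive frequencies and span $m_i$ dimensions, and put $m=\max_i m_i$. We obtain the following orders, with matching upper and lower bounds.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
Law & Estimates & Position & Velocity\\ \hline
known frequencies & $0$ & $A$ & $A$\\
minimal & $r_i$ & $A^{(2m-1)/(3m)}$ & $A^{2/3}$\\
full & $2r_i+1$ & $A^{(m-1)/(2m)}$ & $A^{1/2}$\\
componentwise & $d(2r_i+1)$ & $1$ & $A^{1/2}$\\ \hline
\end{tabular}
\end{center}
The adaptive rows hold for almost all relative amplitudes and phases. The second row also requires $m_i\le r_i$ and excludes a null set of frequencies, and the third requires $m_i\le r_i+1$. The exponents do not depend on the graph or on the admissible gains. For $m=2$ the position exponents are $1,\frac12,\frac14,0$, and for $m=3$ they are $1,\frac59,\frac13,0$. Thus, for large disturbances, estimating the frequencies gives a smaller peak than knowing them, and redundant estimates reduce it further. We also obtain the exact decay of the peak in $\gamma$ for a formation that starts on target, and a sublinear bound for the last two laws with no exceptional set.

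The control laws themselves are standard. The first three are instances of those in \cite{CH}, and parametrizations of these kinds appear in \cite{Nik,SIM,MT,ChenHuang}. It is also known that amplitude-independent transients can be enforced by a gain that is singular on a prescribed boundary, as in funnel control \cite{IRS}. The laws studied here have polynomial right-hand sides, and the effect comes from adaptation alone. To the best of our knowledge, the sublinear growth and its exponents are new.

Section \ref{S2} describes the laws and states the problem. Section \ref{S3} contains the results and their proofs, and Section \ref{S4} closes the paper.

\medskip
\noindent{\em Notation.} $D=d/dt$, $\otimes$ is the Kronecker product, $\col$ stacks vectors, and $\mathbf e_j$ is the $j$th unit vector. $\|\cdot\|_{BV(\mathcal I)}$ is the supremum norm plus the total variation on an interval $\mathcal I$. The letter $c$ denotes positive constants independent of $A$ and $t$, and $a\asymp b$ means that $a/b$ eventually lies between two positive constants.

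\section{Preliminaries and Problem Formulation}\label{S2}

\subsection{Preliminaries}

Consider agents in $\RR^d$ with positions $p_i$, velocities $v_i$, and an undirected sensing graph with neighbor sets $\mathcal N_i$. Put $p_{ij}=p_i-p_j$ and $v_{ij}=v_i-v_j$. The target positions $p_i^*$ are distinct and move with a common constant velocity. Let $\Proj_{ij}$ be the orthogonal projector onto $(p_i^*-p_j^*)^\perp$. The leaders satisfy $p_i=p_i^*$, and the followers obey
\[
\dot p_i=v_i,\qquad \dot v_i=u_i+d_i .
\]
Let $x$ stack the errors $p_i-p_i^*$ of the followers. Then $\sum_{j\in\mathcal N_i}\Proj_{ij}p_{ij}=(Bx)_i$, where the symmetric positive semi-definite matrix $B$ is the follower block of the bearing Laplacian \cite{ZZ16}.

The disturbances are
\begin{align*}
d_i&=A\delta_i,\qquad \delta_i=C_i\psi_i,\\
\psi_i&=\col(1,\cos\omega_{i1}t,\sin\omega_{i1}t,\dots,\cos\omega_{ir_i}t,\sin\omega_{ir_i}t),
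\end{align*}
where $A\ge0$, $r_i\ge1$, and $\omega_{i1},\dots,\omega_{ir_i}$ are distinct and positive. Put $k_i=2r_i+1$. The $k_i$ columns of $C_i$ lie in a subspace $S_i\subseteq\RR^d$ of dimension $m_i\le k_i$, which the controller does not know, and $m=\max_i m_i\ge1$. We call the family $(C_i)$ the {\em waveform}. ``Almost every waveform'' refers to Lebesgue measure on $\prod_iS_i^{k_i}$. We have $\chi_i(D)\psi_i=0$, where
\[
\chi_i(\lambda)=\lambda\prod_{j=1}^{r_i}(\lambda^2+\omega_{ij}^2)=\lambda^{k_i}+\sum_{l=1}^{k_i}a_{il}\lambda^{k_i-l}.
\]
Note that $a_{il}=0$ for odd $l$.

\subsection{Problem Formulation}

Let $\mu_i$ be any monic Hurwitz polynomial of degree $k_i$, and let $(M_i,N_i)$ be its controllable companion pair, with $N_i=\mathbf e_{k_i}$. Given the internal model state $\eta_i\in\RR^{k_id}$, define $w_{il}\in\RR^d$ by
\[
w_i=\eta_i-(N_i\otimes I_d)v_i=\col(w_{ik_i},\dots,w_{i1}).
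\]
Following \cite{CH}, consider
\begin{subequations}\label{law}
\begin{align}
\dot\eta_i&=(M_i\otimes I_d)w_i+(N_i\otimes I_d)u_i,\\
u_i&=-(N_i^TM_i\otimes I_d)w_i+\rho_i\hat\theta_i\notag\\
&\quad-\sum_{j\in\mathcal N_i}\Proj_{ij}(\kappa_pp_{ij}+\kappa_vv_{ij}),\\
\dot{\hat\theta}_i&=-\gamma\Lambda_i\rho_i^T\sum_{j\in\mathcal N_i}\Proj_{ij}(p_{ij}+v_{ij}),
\end{align}
\end{subequations}
with $\gamma>0$ and $\Lambda_i=\Lambda_i^T>0$. We compare four choices.
\begin{itemize}
\item[(K)] {\em Known frequencies:} there is no adaptation, and $\rho_i\hat\theta_i$ is replaced by $-\sum_la_{il}w_{il}$.
\item[(M)] {\em Minimal:} $\rho_i=[w_{i2}\ w_{i4}\ \cdots\ w_{i,2r_i}]$.
\item[(F)] {\em Full:} $\rho_i=[w_{i1}\ w_{i2}\ \cdots\ w_{ik_i}]$.
\item[(C)] {\em Componentwise:} $\rho_i$ is block diagonal, its blocks are the $d$ rows of the matrix in (F), and $\Lambda_i$ is block diagonal with $d$ blocks of size $k_i$.
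\end{itemize}

The following assumptions are in force throughout.

\begin{Assumption}\label{A1}
$B$ is nonsingular, $\kappa_p>0$, and $\kappa_v>1/\lambda_{\min}(B)$.
\end{Assumption}

\begin{Assumption}\label{A2}
$w_i(0)=0$ for every follower. The values $x(0)$, $\dot x(0)$ and $\hat\theta_i(0)$ are arbitrary and independent of $A$.
\end{Assumption}

\begin{Remark}
Assumption \ref{A1} is taken from \cite{CH}. Each follower can enforce $w_i(0)=0$, since it measures $v_i$. This is also the rest state of $w_i$ in the absence of disturbances, so Assumption \ref{A2} describes a disturbance that sets in at $t=0$. The law \eqref{law} is defined at all configurations, and we do not assume the absence of collisions.
\end{Remark}

\begin{Problem}
For each of the four laws, find the order of growth, as $A\to\infty$, of
\[
X_p=\sup_{t\ge0}\|x(t)\|,\qquad X_v=\sup_{t\ge0}\|\dot x(t)\| .
\]
\end{Problem}

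\section{Main Results}\label{S3}

The regressor $\rho_i$ is proportional to $A$, so a stronger disturbance also accelerates the adaptation. However, the regressor starts from zero and acquires its directions one after another. We will show that the peak position error is of the order of the peak velocity error times the time needed to acquire the last direction. Until Section \ref{S3D}, we absorb $\gamma$ into $\Lambda_i$ and take $\gamma=1$.

\subsection{The closed-loop system}

Call a group of coordinates that share one estimate a {\em channel}. A channel is a follower under (M) and (F), and a single coordinate of a follower under (C). When discussing one channel we omit its index. Objects stacked over all channels carry the subscript $f$.

Let $\ell$ be the dimension of the projection of $S_i$ onto the coordinates of the channel. Let the columns of $U$ be an orthonormal basis of this projection, viewed in the space of $x$. In this basis the waveform of the channel is $\delta=C\psi$ with $C\in\RR^{\ell\times k}$. The map $C_i\mapsto C$ is linear and onto, so null sets of matrices $C$ give null sets of waveforms. Channels with $\ell=0$ have a zero regressor and a constant estimate, and are omitted. Let $\bar\ell$ be the largest $\ell$. Thus $\bar\ell=m$ under (M) and (F), and $\bar\ell=1$ under (C).

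Put $\nu=2$ under (M), and $\nu=1$ under (F) and (C). The channel has $q=\lfloor k/\nu\rfloor$ estimates. Let $\zeta$ solve $\mu(D)\zeta=\psi$ with zero initial data, and define
\begin{gather*}
W_\nu=[\zeta^{(k-\nu)}\ \zeta^{(k-2\nu)}\ \cdots\ \zeta^{(k-q\nu)}],\\
Z=CW_\nu,\qquad y=C\zeta^{(k)} .
\end{gather*}
These functions and their derivatives are bounded on $[0,\infty)$, and they do not depend on $A$.

From \eqref{law}, $\dot w_i=(M_i\otimes I_d)w_i-(N_i\otimes I_d)d_i$. Hence $w_{il}=-AC_i\zeta^{(k_i-l)}$ and $d_i-(N_i^TM_i\otimes I_d)w_i=AC_i\zeta^{(k_i)}$. With $\mathcal Lx=\ddot x+\kappa_vB\dot x+\kappa_pBx$, the closed-loop system is
\begin{subequations}\label{cl}
\begin{align}
\mathcal Lx&=AU_f(y_f-Z_f\hat\theta_f),\label{cl1}\\
\dot{\hat\theta}_f&=\gamma A\Lambda_fZ_f^Ts_f,\qquad s_f=U_f^TB(x+\dot x).\label{cl2}
\end{align}
\end{subequations}
Here $Z_f$ and $\Lambda_f$ are block diagonal, and $U_f$ collects the columns of all the matrices $U$, so $U_f^TU_f=I$.

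The true parameter $\theta=-\col(a_\nu,\dots,a_{q\nu})$ satisfies
\begin{equation}\label{true}
y=Z\theta+\xi,\qquad \xi=C\chi(D)\zeta .
\end{equation}
Since $\mu(D)\xi=0$, both $\xi$ and $\dot\xi$ decay exponentially. Under (K), the right side of \eqref{cl1} is $AU_f\xi_f$.

We use the quadratic form of \cite{CH},
\[
H=(x+\dot x)^TB(x+\dot x)+x^T\big((\kappa_p+\kappa_v)B^2-B\big)x,
\]
which is positive definite by Assumption \ref{A1}. As in the adaptive control of time-varying plants \cite{TI}, we compare the estimate with a time-varying parameter. Here we are free to choose that parameter.

\begin{Lemma}\label{L1}
Let $\mathcal I=[0,T)$ with $T\le\infty$. For every piecewise $C^1$ function $\vartheta_f$,
\begin{multline}\label{cmp}
\sup_{\mathcal I}\big(\|x\|+\|\dot x\|+\|\hat\theta_f\|\big)\\
\le c\Big(1+\|\vartheta_f\|_{BV(\mathcal I)}+A\int_{\mathcal I}\|y_f-Z_f\vartheta_f\|\,dt\Big),
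\end{multline}
where $c$ depends only on $B$, the gains and the initial state. Moreover, $X_p+X_v=O(1+A)$, and $x,\dot x\to0$ as $t\to\infty$.
\end{Lemma}

\begin{Proof}
Let $V=H+\gamma^{-1}(\hat\theta_f-\vartheta_f)^T\Lambda_f^{-1}(\hat\theta_f-\vartheta_f)$. Along \eqref{cl},
\begin{align}
\dot V={}&-2\kappa_p\|Bx\|^2-2\dot x^T(\kappa_vB^2-B)\dot x\notag\\
&+2As_f^T(y_f-Z_f\vartheta_f)\notag\\
&-2\gamma^{-1}(\hat\theta_f-\vartheta_f)^T\Lambda_f^{-1}\dot\vartheta_f.\label{Vdot}
\end{align}
Thus $\sqrt{1+V}$ grows at a rate of at most $c(A\|y_f-Z_f\vartheta_f\|+\|\dot\vartheta_f\|)$. At a jump of $\vartheta_f$, it changes by at most $c$ times the size of the jump. This proves \eqref{cmp}.

Now take $\vartheta_f=\theta_f$. By \eqref{true}, the solution is $O(1+A)$. By \eqref{Vdot}, $x$ and $\dot x$ are square integrable. Their derivatives are bounded, so they tend to zero.
\end{Proof}

\subsection{The regressor}

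Define
\begin{equation}\label{exps}
\beta=\frac{\nu}{\nu+1},\quad \alpha=\frac{\nu\bar\ell-1}{(\nu+1)\bar\ell},\quad \epsilon=A^{-\frac1{(\nu+1)\bar\ell}} .
\end{equation}
Then $A^\beta=\epsilon^{-\nu\bar\ell}$ and $A^\alpha=\epsilon A^\beta$. Also, $\epsilon\ge A^{-1/2}$ for $A\ge1$. When $\ell\le q$, let $\varsigma(t)$ be the $\ell$th singular value of $Z(t)$, and put $h=1/(1+A\varsigma^2)$.

\begin{Definition}
A waveform is {\em regular} if, in every channel, $\ell\le q$ and the following conditions hold.
\begin{itemize}
\item[(R1)] $\delta(0),\dot\delta(0),\dots,\delta^{(\ell-1)}(0)$ are linearly independent.
\item[(R2)] For all $t_1,T>0$, as $A\to\infty$,
\[
\int_{t_1}^\infty\! e^{-t/T}h\,dt=O(A^{\beta-1}),\quad
\sup_{\tau\ge t_1}\int_\tau^{\tau+1}\! h\,dt=O(\epsilon).
\]
\end{itemize}
\end{Definition}

Condition (R1) determines the regressor near $t=0$.

\begin{Lemma}\label{L2}
Under (R1), the following statements hold on some interval $(0,t_1]$.
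\begin{itemize}
\item[(a)] If $\ell>q$, the columns of $[y\ Z]$ are independent.
\item[(b)] If $\ell\le q$, there are analytic functions $\vartheta_1,\dots,\vartheta_\ell$ such that $\vartheta_j$ has a pole of order at most $\nu j$ at $0$, $y-Z\vartheta_j=O(t^j)$, and $y=Z\vartheta_\ell$.
\item[(c)] If $\ell\le q$, then $Z$ has an analytic right inverse $R_0$, meromorphic at $0$, such that, for some vector $b\neq0$ and scalar $b_0\ne0$,
\begin{align*}
R_0&=t^{1-(\nu+1)\ell}\big(\mathbf e_\ell b^T+O(t)\big),\\
R_0y&=t^{-\nu\ell}\big(b_0\mathbf e_\ell+O(t)\big),\\
R_0Z&=\diag(I_\ell,0)+O(t).
\end{align*}
\end{itemize}
\end{Lemma}

\begin{Proof}
The difference $\delta-y$ is a linear combination of repeated integrals of $y$ from $0$. Hence $y(0),\dots,y^{(\ell-1)}(0)$ are related to the vectors in (R1) by a unit triangular transformation, and they form a basis of $\RR^\ell$. The assertions are invariant under a change of basis, so we use this one.

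The $l$th column of $Z$ is the $\nu l$-fold integral of $y$. Number the columns of $[y\ Z]$ by $l=0,\dots,q$. Its entry $(a,l)$ is then
\[
t^{a-1}K_{al}(t)\,t^{\nu l},\qquad K_{al}(0)=\frac1{(a-1+\nu l)!},
\]
with $K$ analytic. Every minor of $K(0)$ formed by the first $j$ rows and any $j$ columns is nonzero. Indeed, after column $l$ is multiplied by $(j-1+\nu l)!$, row $a$ consists of the values at the points $\nu l$ of a monic polynomial of degree $j-a$. The minor is thus a nonzero multiple of a Vandermonde determinant. Taking $j=q+1$ gives (a).

For (b), let $\vartheta_j$ solve the first $j$ equations of $Z\vartheta=y$ with its last $q-j$ entries zero. Its $l$th entry is $t^{-\nu l}$ times an analytic function. The residual in a row $a>j$ is therefore $O(t^{a-1})=O(t^j)$.

For (c), invert the first $\ell$ columns of $Z$ and append zero rows. If $K_*$ is the corresponding block of $K$, the entry $(l,a)$ of $R_0$ is $t^{-\nu l}(K_*^{-1})_{la}t^{1-a}$ for $l\le\ell$. The highest pole occurs at $l=a=\ell$. By Cramer's rule, its coefficient and $b_0$ are, up to sign, ratios of the minors above, so they are nonzero. Finally, for $l'>\ell\ge l$, the entry $(l,l')$ of $R_0Z$ is $O(t^{\nu(l'-l)})$.
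\end{Proof}

At later times the regressor may lose rank. The next lemma limits this loss for every Hurwitz polynomial $\mu$.

\begin{Lemma}\label{L3}
\begin{itemize}
\item[(a)] $W_1(t)$ is singular for only finitely many $t\ge0$, and $W_1^{-1}$ is bounded for large $t$.
\item[(b)] $\rank W_1(t)\ge r+1$ for all $t>0$.
\item[(c)] For almost every $\omega=(\omega_1,\dots,\omega_r)$, $\rank W_2(t)=r$ for all $t>0$.
\end{itemize}
\end{Lemma}

\begin{Proof}
(a) Since $\mu$ and $\chi$ are coprime, the entries of the steady state $\zeta_\infty$ of $\zeta$ form a fundamental system for $\chi(D)$. Their Wronski matrix is bounded, and its determinant is a nonzero constant because $a_1=0$. Up to the order of its columns, $W_1$ differs from this matrix by a decaying term. Since $\det W_1$ is entire, (a) follows.

(b) Fix $t>0$, and suppose that the space $\mathcal K=\{b^T\zeta:\ b^TW_1(t)=0\}$ has dimension at least $r+1$. Each $z\in\mathcal K$ solves $\chi(D)\mu(D)z=0$ and vanishes to order at least $k$ at both $0$ and $t$. Let $\hat z(\lambda)=\int_0^tz(\tau)e^{-\lambda\tau}d\tau$. Integration by parts gives
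\begin{equation}\label{pade}
\chi(\lambda)\mu(\lambda)\hat z(\lambda)=P_0(\lambda)-e^{-\lambda t}P_1(\lambda),
\end{equation}
where $P_0,P_1$ are real polynomials of degree at most $k-1=2r$. The map $z\mapsto(P_0,P_1)$ is linear and injective.

We use the usual uniqueness argument of rational interpolation. For two such pairs, $P_0\tilde P_1-\tilde P_0P_1$ is divisible by $\chi\mu$ and has degree less than $2k$, so it is zero. All pairs are therefore polynomial multiples of one coprime pair. The multipliers form a space of dimension at least $r+1$, so they take at least $r+1$ different degrees. Hence some $z\ne0$ has $\deg P_0,\deg P_1\le r$.

For this $z$, the polynomial $|P_0(\mathrm i\varpi)|^2-|P_1(\mathrm i\varpi)|^2$ in $\varpi\in\RR$ has degree at most $2r$. By \eqref{pade}, it vanishes at the $2r+1$ points $0,\pm\omega_j$, so it is zero. By Plancherel's theorem, the impulse responses of $P_0/\mu$ and $P_1/\mu$ have equal $L^2$ norms. Now divide \eqref{pade} by $\mu$. This shows that the first response equals $\chi(D)z$ on $[0,t]$, and afterwards equals the second response delayed by $t$. Thus $\chi(D)z=0$ on $[0,t]$. The initial data then force $z=0$, a contradiction. Hence $\rank W_1(t)=k-\dim\mathcal K\ge r+1$.

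(c) Let $g$ be the impulse response of $1/\mu$. For a unit vector $b\in\RR^r$, the function $g_b=\sum_lb_lg^{(k-2l)}$ is analytic, not identically zero, and independent of $\omega$. We have $W_2(t)b=\int_0^tg_b(\tau)\psi(t-\tau)d\tau$. This vanishes exactly when
\[
\int_0^tg_b(\tau)e^{-\lambda\tau}d\tau=0\quad\text{for }\lambda=0,\mathrm i\omega_1,\dots,\mathrm i\omega_r .
\]
For fixed $b$, the condition at $\lambda=0$ leaves countably many $t>0$. For each of these, the integral is a nonzero entire function of $\lambda$, which leaves countably many $\omega$. The real analytic set of solutions $(b,t,\omega)$ thus has countable fibers over the unit sphere of $\RR^r$. It is a countable union of manifolds, each of dimension at most $r-1$ by the rank theorem. Its projection onto $\omega\in\RR^r$ is therefore null.
\end{Proof}

\begin{Lemma}\label{L4}
Almost every waveform is regular in each of the following cases: under (C); under (F), if $m_i\le r_i+1$ for all $i$; and under (M), if $m_i\le r_i$ for all $i$ and the frequencies of each follower satisfy Lemma \ref{L3}(c).
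\end{Lemma}

\begin{Proof}
The Wronskian of $\psi$ is nonzero, so (R1) fails only on a proper algebraic set. It remains to verify (R2).

Under (C) and (F), we have $\ell\le r+1$. By Lemma \ref{L3}(b), for almost every $C$, the matrix $CW_1$ has rank $\ell$ at each of the finitely many positive times at which $W_1$ is singular. It has rank $\ell$ at the other positive times whenever $C$ does. By Lemma \ref{L3}(a), $\varsigma$ is bounded away from zero on $[t_1,\infty)$. Thus $h=O(A^{-1})$, and (R2) holds.

Under (M), Lemma \ref{L3}(a) and (c) bound the smallest singular value of $W_2$ away from zero on $[t_1,\infty)$. Give $C$ independent standard Gaussian entries. By a QR factorization of $W_2(t)$, $\varsigma(t)$ is at least $c$ times the smallest singular value of a standard Gaussian $\ell\times r$ matrix. The latter is less than $\varrho$ with probability $O(\varrho)$, since some row must then lie within $\sqrt\ell\varrho$ of the span of the others. Hence the expectation of $\varsigma(t)^{-2/3}$ is bounded on $[t_1,\infty)$. By Fubini's theorem, almost surely
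\[
\int_{t_1}^\infty e^{-t/T}\varsigma^{-2/3}dt<\infty
\]
for all rational, and hence all, $t_1,T>0$. Since $h\le A^{-1/3}\varsigma^{-2/3}$, this proves the first part of (R2), and the second part for $\tau$ in any bounded interval.

For large $\tau$, write $C\dot\zeta_\infty=\sum_{j=1}^r\pi_j$, where $\pi_j$ is a vector sinusoid of frequency $\omega_j$. The steady state of the $l$th column of $Z$ is $\sum_j(-\omega_j^2)^{r-l}\pi_j$. Hence, for a constant invertible Vandermonde matrix $\Gamma$, the difference $Z\Gamma^{-1}-[\pi_1\cdots\pi_r]$ decays with all its derivatives. Let $J$ be the determinant of the first $\ell$ columns of $Z\Gamma^{-1}$. Then $\varsigma\ge c|J|$, and the steady state of $J$ is
\[
J_\infty(t)=\det\big(Y_0\cos\Omega t+Y_1\Omega^{-1}\sin\Omega t\big).
\]
Here $\Omega=\diag(\omega_1,\dots,\omega_\ell)$, and the map $C\mapsto(Y_0,Y_1)\in\RR^{2\ell^2}$ is linear and onto.

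Let $\mathcal Y$ be the set of pairs for which the Taylor coefficients of $J_\infty$ at $0$ of orders $0,\dots,\ell$ vanish. The parts of these coefficients of highest degree in $Y_1$ are the coefficients of $\det(Y_0+tY_1)$. We use two known facts. The complex pairs with $\det(Y_0+tY_1)\equiv0$ form an algebraic set of codimension $\ell+1$ \cite{Wat}. An ideal and its initial ideal for a nonnegative weight have the same dimension, since they share an initial monomial ideal \cite[Ch.~1]{Stu}. It follows that $\mathcal Y$ has codimension at least $\ell+1$.

An $\ell$-dimensional torus acts on the pairs by shifting the phases of $\pi_1,\dots,\pi_\ell$. The orbits that meet $\mathcal Y$ fill a null set. Every other orbit is compact and invariant under time shifts, so on it $\max_{0\le l\le\ell}|J_\infty^{(l)}(t)|\ge c$ for all $t$. The same then holds for $J$ at large $t$.

The derivatives of $J$ are bounded. For large $\tau$, the interval $[\tau,\tau+1]$ therefore splits into a bounded number of intervals, on each of which $|J^{(l)}|\ge c$ for one $l\le\ell$. On such an interval, the set $\{|J|\le\varrho\}$ is empty for small $\varrho$ if $l=0$. It has measure $O(\varrho^{1/l})$ if $l\ge1$, by the sublevel set estimate \cite{CCW}. Taking $\varrho=A^{-1/3}$ gives
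\[
\int_\tau^{\tau+1}h\,dt\le c\varrho^{1/\ell}+\frac{c}{A\varrho^2}=O(\epsilon),
\]
which completes the proof.
\end{Proof}

\subsection{Peak errors}

We can now solve the problem for regular waveforms.

\begin{Theorem}\label{T1}
Under Assumptions \ref{A1} and \ref{A2}, consider (M), (F) or (C) with a fixed regular waveform. Then $X_p\asymp A^\alpha$ and $X_v\asymp A^\beta$ as $A\to\infty$, with $\alpha$ and $\beta$ given by \eqref{exps}.
\end{Theorem}

\begin{Proof}
Choose $t_1$ so that Lemma \ref{L2} holds in every channel, and let $A\ge1$ be so large that $2\epsilon<t_1$. On $[t_1,\infty)$ we use the regularized inverse $R_A=AZ^T(I+AZZ^T)^{-1}$. It satisfies $I-ZR_A=(I+AZZ^T)^{-1}$, $0\le R_AZ\le I$, and
\[
\dot R_A=A(I-R_AZ)\dot Z^T(I-ZR_A)-R_A\dot ZR_A .
\]
Consequently,
\begin{equation}\label{tik}
\|I-ZR_A\|=h,\quad\|R_A\|^2\le Ah,\quad\|\dot R_A\|\le cAh .
\end{equation}

{\em Step 1: upper bound for the velocity.} Put $\epsilon_j=A^{-1/((\nu+1)j)}$. In each channel, choose
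\[
\vartheta=\begin{cases}
0&\text{on }[0,\epsilon_1),\\
\vartheta_j&\text{on }[\epsilon_j,\epsilon_{j+1}),\quad 1\le j<\ell,\\
\vartheta_\ell&\text{on }[\epsilon_\ell,t_1),\\
\theta+R_A\xi&\text{on }[t_1,\infty).
\end{cases}
\]
By Lemma \ref{L2}(b), the piece $\vartheta_j$ has $BV$ norm $O(\epsilon_j^{-\nu j})=O(A^\beta)$. For $0\le j<\ell$, the piece that ends at $\epsilon_{j+1}$ contributes $O(A\epsilon_{j+1}^{j+1})=O(A^\beta)$ to $A\int\|y-Z\vartheta\|$. The residual vanishes on $[\epsilon_\ell,t_1)$. On the last piece it equals $(I-ZR_A)\xi$. By \eqref{tik} and (R2), this piece contributes at most
\[
c\sqrt A+cA\int_{t_1}^\infty e^{-t/T}h\,dt=O(A^\beta)
\]
to the right side of \eqref{cmp}, for a suitable $T$. Lemma \ref{L1} now gives
\begin{equation}\label{en}
\sup_{t\ge0}\big(\|x\|+\|\dot x\|+\|\hat\theta_f\|\big)=O(A^\beta).
\end{equation}

{\em Step 2: upper bound for the position.} In each channel, let $R=0$ on $[0,\epsilon)$, $R=R_0$ on $[\epsilon,t_1)$, and $R=R_A$ afterwards. By Lemma \ref{L2}(c), \eqref{tik} and (R2), uniformly over intervals $\mathcal I$ of length at most one,
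\begin{gather*}
\int_{\mathcal I}\|I-ZR\|\,dt=O(\epsilon),\\
\|R\|_{BV(\mathcal I)}=O\big(\epsilon^{1-(\nu+1)\bar\ell}+\sqrt A+A\epsilon\big)=O(A\epsilon).
\end{gather*}
The adaptation law \eqref{cl2} gives
\[
s=(I-ZR)^Ts+A^{-1}R^T\Lambda^{-1}\dot{\hat\theta}.
\]
Integrate over $\mathcal I$, integrate the last term by parts, and use \eqref{en}. This yields $\|\int_{\mathcal I}s_f\,dt\|=O(\epsilon A^\beta)=O(A^\alpha)$.

The vector $x_1=U_f^TBx$ satisfies $\dot x_1+x_1=s_f$. Splitting $\int_0^te^{\tau-t}s_f(\tau)d\tau$ into unit intervals and integrating by parts on each, we obtain $x_1=O(A^\alpha)$ uniformly in $t$.

If $U_f$ is square, this bounds $x$. Otherwise, complete it to an orthogonal matrix $[U_f\ U_\perp]$ and put $x_2=U_\perp^Tx$. From $Bx=U_fx_1+U_\perp U_\perp^TBx$ we get $U_\perp^TBx=L_2x_2-L_1x_1$, where
\[
L_2=(U_\perp^TB^{-1}U_\perp)^{-1}>0,\qquad L_1=L_2U_\perp^TB^{-1}U_f .
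\]
Since $U_\perp^T\mathcal Lx=0$,
\[
\ddot x_2+\kappa_vL_2\dot x_2+\kappa_pL_2x_2=L_1(\kappa_v\dot x_1+\kappa_px_1).
\]
The transfer function from $x_1$ to $x_2$ is stable, strictly proper and independent of $A$. Hence $x_2$, $Bx$ and $x$ are all $O(A^\alpha)$.

{\em Step 3: lower bounds.} Take a channel with $\ell=\bar\ell$, and work on $(0,t_1]$. Put
\begin{gather*}
F=Z\Lambda^{1/2},\qquad\phi=\Lambda^{-1/2}\hat\theta,\\
G=F^T(FF^T)^{-1},\qquad Q=GF .
\end{gather*}
The orthogonal projector $Q$ is meromorphic at $0$ and bounded for real $t$, so it is analytic at $0$. Also, $G=Q\Lambda^{-1/2}R_0$. Let $u_0=Q(0)\Lambda^{-1/2}\mathbf e_\ell$. Apply the identity $R_0FQ=R_0F$ to $\Lambda^{-1/2}\mathbf e_\ell$ and let $t\to0$. This gives $\diag(I_\ell,0)\Lambda^{1/2}u_0=\mathbf e_\ell$, so $u_0\ne0$.

Put $n_0=(\nu+1)\ell-1$, so that $\epsilon^{-n_0}=A\epsilon$. By Lemma \ref{L2}(c),
\begin{equation}\label{lead}
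\begin{aligned}
G&=t^{-n_0}\big(u_0b^T+O(t)\big),\\
G^TD(Gy)&=-\nu\ell\, b_0\|u_0\|^2\,t^{-n_0-\nu\ell-1}\big(b+O(t)\big).
\end{aligned}
\end{equation}
From \eqref{cl}, $Gy=Q\phi+A^{-1}GU^T\mathcal Lx$ and $\dot\phi=AF^Ts$. Differentiate the first relation and multiply it by $G^T$. Since $QF^T=F^T$ and $G^TF^T=I$,
\begin{equation}\label{id}
G^TD(Gy)=As+G^T\dot Q\phi+A^{-1}G^TD(GU^T\mathcal Lx).
\end{equation}

Fix a smooth $\varphi\ge0$ with integral one and compact support in $(1,2)$. Integrate \eqref{id} against $\varphi_\epsilon(t)=\epsilon^{-1}\varphi(t/\epsilon)$, and put $\Delta=\max_{t\le2\epsilon}\|x(t)-x(0)\|$. By \eqref{lead}, for large $A$ the left side has norm at least $c\epsilon^{-n_0-\nu\ell-1}=cA^{1+\beta}$.

On the right, the first term is $O(A+A\Delta/\epsilon)$ after one integration by parts. The second is $O(\epsilon A^{1+\beta})$ by \eqref{en}. The third equals
\[
-A^{-1}\int D(\varphi_\epsilon G^T)\,G\,U^T\mathcal Lx\,dt .
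\]
The $j$th derivative of $D(\varphi_\epsilon G^T)G$ has $L^1$ norm $O(\epsilon^{-2n_0-1-j})=O(A^2\epsilon^{1-j})$. Two more integrations by parts therefore bound the third term by $O(A\epsilon+A\Delta/\epsilon)$. Altogether,
\[
A^{1+\beta}\le c\big(A+\epsilon A^{1+\beta}+A\Delta/\epsilon\big).
\]
Hence $\Delta\ge c\epsilon A^\beta$ for large $A$. The lower bounds follow from $X_p\ge\Delta/2$ and $X_v\ge\Delta/(2\epsilon)$.
\end{Proof}

The comparison of the four laws follows.

\begin{Theorem}\label{T2}
Under Assumptions \ref{A1} and \ref{A2}, the following statements hold as $A\to\infty$, with all other data fixed.
\begin{itemize}
\item[(i)] Under (K), $X_p\asymp X_v\asymp A$ for every nonzero waveform. The same holds under (M) for almost every waveform if $m_i>r_i$ for some $i$.
\item[(ii)] Under (M), if $m_i\le r_i$ for all $i$, then for almost all frequencies and almost every waveform,
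\[
X_p\asymp A^{(2m-1)/(3m)},\qquad X_v\asymp A^{2/3}.
\]
\item[(iii)] Under (F), if $m_i\le r_i+1$ for all $i$, then for all frequencies and almost every waveform,
\[
X_p\asymp A^{(m-1)/(2m)},\qquad X_v\asymp A^{1/2}.
\]
\item[(iv)] Under (C), for all frequencies and almost every waveform,
\[
X_p\asymp1,\qquad X_v\asymp A^{1/2}.
\]
\end{itemize}
\end{Theorem}

\begin{Proof}
Parts (ii) to (iv) follow from Lemmas \ref{L3}(c) and \ref{L4} and Theorem \ref{T1}.

Under (K), $\mathcal Lx=AU_f\xi_f$ is a stable linear system. Moreover $\xi_f\not\equiv0$, since $\chi(D)C\zeta=0$ and the zero initial data would imply $\delta=0$. The forced response is thus a fixed nonconstant function multiplied by $A$.

Under (M), the upper bound in (i) is in Lemma \ref{L1}. Take a channel with $\ell>q$ and a waveform satisfying (R1), as almost every waveform does. By Lemma \ref{L2}(a), there is a smooth vector function $\varphi$, compactly supported in $(0,t_1)$, with $\varphi^TZ=0$ and $\int\varphi^Ty\,dt=1$. Then
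\[
A=\int\varphi^TU^T\mathcal Lx\,dt\le c\max_{[0,t_1]}\|x\|\le c\big(\|x(0)\|+t_1X_v\big),
\]
which gives both lower bounds.
\end{Proof}

\begin{Remark}
Regularity is checked for each follower separately. Thus the theorem also applies to a generic waveform shared by all followers, such as a common wind.

For $d\le3$, the condition in (iii) excludes only $(r_i,m_i)=(1,3)$. Even without this condition, the orders in (iii) hold if (R1) holds and the positive zeros of $\det W_1$ are simple. Indeed, $\varsigma\ge c|t-t_0|$ near such a zero $t_0$, so the zero contributes $O(A^{-1/2})$ to the integrals in (R2). We have not proved that these zeros are generically simple.
\end{Remark}

The constants in Theorem \ref{T2} depend on the waveform. A weaker bound, still sublinear, holds uniformly.

\begin{Theorem}\label{T3}
Under Assumptions \ref{A1} and \ref{A2}, consider (F) or (C) with any fixed frequencies, and let $\bar k=\max_ik_i$. There is a constant $c$ such that
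\[
X_p+X_v\le cA^{\bar k/(\bar k+1)}
\]
for all $A\ge1$ and all waveforms with $\max_i\|C_i\|\le1$.
\end{Theorem}

\begin{Proof}
The function $\vartheta^\circ=W_1^{-1}\zeta^{(k)}$ satisfies $y=Z\vartheta^\circ$ for every $C$. By Lemma \ref{L3}(a), it has finitely many poles in $[0,\infty)$. It has bounded variation near infinity, because $\vartheta^\circ=\theta+W_1^{-1}\chi(D)\zeta$.

The entries of $\zeta$ form a fundamental system of the equation $z^{(k)}=\sum_l\vartheta^\circ_lz^{(k-l)}$. They are entire, so every finite singular point of this equation is regular. By Fuchs's theorem \cite[Ch.~4]{CL}, the poles of $\vartheta_l^\circ$ have order at most $l$.

Let $\vartheta=0$ within distance $\varrho=A^{-1/(k+1)}$ of the poles in $[0,\infty)$, and $\vartheta=\vartheta^\circ$ elsewhere. The channel then contributes $O(\varrho^{-k}+A\varrho)=O(A^{k/(k+1)})$ to \eqref{cmp}, uniformly for $\|C\|\le1$.
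\end{Proof}

\subsection{Adaptation gain and collision avoidance}\label{S3D}

We now restore $\gamma$ and keep the matrices $\Lambda_i$ fixed. Let $H_0$ be the initial value of $H$, and let $\lambda_0=\lambda_{\min}((\kappa_p+\kappa_v)B^2-B)>0$.

\begin{Theorem}\label{T4}
Let Assumptions \ref{A1} and \ref{A2} hold, and fix a regular waveform.
\begin{itemize}
\item[(i)] Under (M), (F) or (C), if $x(0)=\dot x(0)=0$ and $A>0$ is fixed, then $X_p\asymp\gamma^{-(1-\alpha)/2}$ and $X_v\asymp\gamma^{-(1-\beta)/2}$ as $\gamma\to\infty$.
\item[(ii)] Under (C), there is a constant $c_0$, which depends on the waveform but not on $A$, $\gamma$, $x(0)$ or $\dot x(0)$, such that
\begin{equation}\label{safe}
X_p\le\sqrt{H_0/\lambda_0}+c_0/\sqrt\gamma
\end{equation}
for all $A\ge0$ and $\gamma>0$. If $\sqrt{2H_0/\lambda_0}<\min_{i\ne j}\|p_i^*-p_j^*\|$, then every sufficiently large $\gamma$ yields convergence without collisions for all $A\ge0$ simultaneously.
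\end{itemize}
\end{Theorem}

\begin{Proof}
If $(x,\hat\theta_f)$ solves \eqref{cl} with parameters $(A,\gamma)$, then $(\sqrt\gamma x,\hat\theta_f)$ solves it with parameters $(A\sqrt\gamma,1)$. Thus (i) follows from Theorem \ref{T1}.

For (ii), note that \eqref{cl} is a linear time-varying system with input $y_f$. For its free response, \eqref{Vdot} with $y_f=0$ and $\vartheta_f=0$ gives
\[
\lambda_0\|x\|^2\le H_0+\gamma^{-1}\hat\theta_f(0)^T\Lambda_f^{-1}\hat\theta_f(0).
\]
For $\gamma=1$, the position error of the forced response is bounded uniformly in $A\ge0$, by Theorem \ref{T1} for large $A$ and by Lemma \ref{L1} for bounded $A$. By the scaling above, it is $O(\gamma^{-1/2})$ uniformly in $A$ for general $\gamma$. Adding the two responses gives \eqref{safe}. Finally, $\|p_{ij}\|\ge\|p_i^*-p_j^*\|-\sqrt2X_p$, and convergence follows from Lemma \ref{L1}.
\end{Proof}

\begin{Remark}
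Under (F), part (i) gives $X_p\asymp\gamma^{-3/8}$ for $m=2$ and $X_p\asymp\gamma^{-1/3}$ for $m=3$. Fast adaptation therefore suppresses the effect of the initial mismatch, but not at the classical rate $\gamma^{-1/2}$. Law (C) recovers that rate for the position.

These improvements rely on unconstrained actuators. The velocity error is unbounded in $A$ under all four laws, and \eqref{en} bounds the adaptive inputs only by $O(A^{1+\beta})$.
\end{Remark}

\section{Conclusion}\label{S4}

We have determined how the peak errors of a bearing-based formation grow with the amplitude of a generic trigonometric polynomial disturbance, for internal models that start from rest and under the conditions of Theorem \ref{T2}. The exponents depend on the number of directions spanned by the disturbance and on the parametrization of the internal model. With componentwise estimates, the position error is bounded in the amplitude, which gives collision avoidance at all amplitudes for a formation that starts near its target and adapts fast enough. The exact exponents for the worst waveform, and the effect of input constraints, remain open.

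\end{document}
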